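# When Can a Huber Score Beat Least Squares? Sharp Limits for Treatment Effect Estimation Under High-dimensional Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical outcomes often have heavy tails, and a Huber score can then estimate a treatment effect more precisely than least squares. Recent orthogonal Huber methods assume that the outcome error is symmetric and also independent of the treatment residual. Randomization does not imply the second assumption, and in fixed dimension it is unnecessary. We determine what symmetry alone is worth when $k\le p^{1/2-c}$ of $p$ confounders affect the outcome and the treatment mechanism is known. Near any regular symmetric non-normal error density, the Fisher bound is attainable when $k\log p\ll\sqrt n$. When $k\log p\asymp\sqrt n$, the minimax risk lies strictly between the Fisher bound and the least-squares variance. When $k\log p\gg\sqrt n$, no estimator improves on least squares, even in the constant. For symmetric errors with only $q<2$ moments, we find the minimax rate without logarithmic loss. It has three sparsity regimes and is attained by an iteratively reorthogonalized Huber score.

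## 1 Introduction

Estimating a treatment effect often requires handling many confounders and an outcome with extreme values. Motivated by the effect of donepezil on cognition, Qiu et al. (2026) placed a Huber score inside the Orthogonal Random Forest of Oprescu et al. (2019). They reported smaller errors and narrower intervals than with least squares. Their theory takes the outcome error to be conditionally symmetric and conditionally independent of the treatment residual. The robust moments of Čížek and Čížková (2026) also use both symmetry and independence.

Independence excludes a drug that changes the spread of the response, which can happen even in a randomized trial. We ask whether the gain over least squares survives under symmetry alone.

Two lines of work suggest that it should. In fixed dimension, symmetry permits estimation at the Fisher bound with an unknown error law (Bickel, 1982), even one that depends on the regressors (Newey, 1988). A conditional mean restriction gives only a least-squares bound (Chamberlain, 1987). In high dimensions, a known treatment mechanism gives least-squares methods the root-$n$ rate at nearly linear sparsity (Wager et al., 2016; Cai and Guo, 2017; Javanmard and Montanari, 2018).

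Existing results do not say whether these two benefits can be combined. Robust debiasing has been analyzed below square-root sparsity, with independent errors or a sparse weighted projection (Janková and van de Geer, 2016; Belloni et al., 2019). Recent lower bounds for partially linear models draw their difficulty from an unknown treatment mechanism (Jin et al., 2025; Gu et al., 2026). Lower bounds without a variance allow skewed errors (Sun et al., 2020; Tajdini et al., 2026). Closest in spirit are Robins and Ritov (1997), who showed that information bounds need not be uniformly attainable, and Young and Shah (2024), who characterized the estimable influence functions in conditional mean models.

We show that the benefits cannot be combined, and we quantify the conflict. First, the local minimax risk moves from the Fisher bound to the least-squares variance as $k\log p$ crosses $\sqrt n$. Second, we obtain the minimax rate when the variance is infinite. The upper bounds require neither independence nor sparsity of an inverse Hessian.

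Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Model setup and motivation

We work within one stratum of the effect modifier, so the coefficient functions of Qiu et al. become constants. The data are $n$ independent copies of $(Y,T,W)$, with $W\in\mathbb R^p$ and
$$
Y=\theta T+\beta^\top W+\epsilon,\qquad T=\ell^\top W+\eta,\qquad \|\beta\|_0\le k. \tag{1}
$$
Write $V=(T,W^\top)^\top$. Given $V$, the error $\epsilon$ is symmetric about zero, but its law may depend on $V$.

The vector $\ell$ is known, $E(\eta W)=0$, and $E\eta^2=1$. A randomized trial has $\ell=0$. We use the notation
$$
b=(\theta,\beta^\top)^\top,\qquad \omega=(1,-\ell^\top)^\top,\qquad \Sigma=E(VV^\top),
$$
$$
K=k\log p,\qquad \xi=\sqrt{\log p/n},\qquad r=\sqrt{K/n}.
$$
Then $\eta=\omega^\top V$ and $\Sigma\omega=e_1$, the first coordinate vector.

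### 2.2 Huber score function without independence

Let $\phi_\delta(y)=\max\{-\delta,\min(y,\delta)\}$. The score of Qiu et al. is $\eta\,\phi_\delta(Y-\theta\eta-\nu^\top W)$, where the true $\nu$ is $\beta+\theta\ell$. If $E(\eta\mid W)=0$ and $\eta$ is independent of $\epsilon$ given $W$, this score has mean zero for every $\nu$. In general its mean has gradient $-E\{\eta W P(|\epsilon|\le\delta\mid V)\}$ at the true $\nu$, and orthogonality can fail.

An informal calculation shows why the failure cannot always be repaired. Let $S$ be a normalized sum of about $k$ confounders at unknown positions. For even densities $f$ and $m$, consider
$$
Y=\theta\eta+\rho S+\epsilon,\qquad \epsilon\mid V\sim f+a\eta\operatorname{sign}(S)(m-f).
$$
If $a$ and $\rho$ are small multiples of $r$, the positions cannot be found, and $S$ behaves as if unobserved. Take $a\rho E|S|=\theta$. After averaging over $S$, the treatment enters the density of $Y$, to first order, only through $-\theta\eta m'$.

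The information is therefore $\int (m')^2/f$ instead of $\int(f')^2/f$. If $f$ has variance $\sigma^2$, the minimum over $m$ is $1/\sigma^2$. It is attained at $m(y)=\sigma^{-2}\int_y^\infty xf(x)\,dx$, the zero-bias transform of Goldstein and Reinert (1997). The construction reaches $\theta\asymp n^{-1/2}$ once $K\gtrsim\sqrt n$.

Hiding a sparse signal follows Ingster et al. (2010), and moving a target by a product of hidden perturbations is used by Cai and Guo (2017). Here the second perturbation acts on the shape of the error law, so knowing the design does not remove it.

### 2.3 Robust estimation with iterated orthogonalization

Let $\psi$ be an odd function with a bounded Lipschitz derivative. The main example is the smoothed Huber score $\psi_\delta$, defined by
$$
\psi_\delta'(y)=\min\{1,(2-|y|/\delta)_+\}.
$$
Fix a constant $\delta_0\ge1$ such that $P(|\epsilon|\le\delta_0/2\mid V)\ge1/2$ throughout the model. Let $L$ be the constant in Assumption 1 below, and let $C_0$ be a sufficiently large constant.

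Split the sample into halves $\mathcal D_1,\mathcal D_2$. Inside $\mathcal D_1$, take disjoint blocks of sizes $\lfloor n/4\rfloor$ and $n_j=\lfloor n/\{8(j+1)^2\}\rfloor$, for $0\le j<J=\lceil(\log n)^2\rceil$. Denote their sample averages by $\mathbb P_*$ and $\mathbb P_j$. Let $\mathcal S_\lambda$ denote coordinatewise soft thresholding at level $\lambda$.

**Step 1: Estimate the regression coefficients.** With $\Psi(y)=\int_0^y\psi_{\delta_0}$, set
$$
\tilde b\in\arg\min_{b'}\ \mathbb P_*\Psi(Y-V^\top b')+C_0\xi\|b'\|_1,\qquad \tilde\epsilon=Y-\tilde b^\top V,\qquad w=\psi'(\tilde\epsilon).
$$

**Step 2: Restore orthogonality.** Put $\alpha=1/(2L)$ and compute
$$
\hat u_0=\mathcal S_{\lambda_0}\big[\mathbb P_0\{(1-w)\eta V\}\big],\qquad
\hat u_j=\mathcal S_{\lambda_j}\big[\hat u_{j-1}-\alpha\mathbb P_j(wVV^\top)\hat u_{j-1}\big].
$$
Here $\lambda_j=C_0(j+1)^3\|\hat u_{j-1}\|_2\,\xi$ for $j\ge1$, and $\lambda_0=C_0\xi$ unless stated otherwise. Set $\hat\gamma=\omega+\alpha\sum_{j<J}\hat u_j$.

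**Step 3: Estimate the treatment effect.** Compute
$$
\hat\theta_1=e_1^\top\tilde b+\mathbb P_{\mathcal D_2}\{\hat\gamma^\top V\,\psi(\tilde\epsilon)\}.
$$
Exchange the halves and average, as in Chernozhukov et al. (2018), to obtain $\hat\theta_\psi$. For $\psi(y)=y$ we have $\hat\gamma=\omega$, and we call the result the least-squares estimator.

Step 2 seeks the sup-norm balance of Javanmard and Montanari (2014). It does so at the population level, because the weights $w$ involve the outcomes. It is a Richardson iteration that combines the shrinkage property of soft thresholding (Donoho, 1995) with fresh blocks, as in the golfing scheme of Gross (2011).

## 3 Theoretical Properties

For a positive density $f$, write $\|g\|_f^2=\int g^2/f$.

**Assumption 1.** For a constant $L\ge1$, $\lambda_{\min}(\Sigma)\ge1/L$ and $E\exp\{(v^\top V)^2/L\}\le2$ for all unit vectors $v$. Also $k\ge1$, $p\to\infty$ and $K=o(n)$.

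**Assumption 2.** The coordinates of $W$ are independent copies of a fixed symmetric sub-Gaussian variable with variance one. The residual $\eta$ is independent of $W$ and has a fixed, bounded, centered law. Also $\|\ell\|_0\le k/2$, and $k\le p^{1/2-c_0}$ for a constant $c_0>0$.

**Assumption 3.** The density $f$ is even, positive and three times continuously differentiable. For some $C$, $\|f^{(j)}(\cdot-x)\|_f\le Ce^{Cx^2}$ for all $x\in\mathbb R$ and $0\le j\le3$.

Assumption 1 is a standard design condition and implies $\lambda_{\max}(\Sigma)\le L$. Assumption 2 is used only for lower bounds. Assumption 3 covers the logistic law, every Student law, and finite scale mixtures of normals.

Let $I=\|f'\|_f^2$ and $\sigma^2=\int y^2f\in(0,\infty]$. By Cauchy–Schwarz, $1/I\le\sigma^2$, with equality only for normal $f$.

Fix the design and a sequence $\kappa_n\to0$ with $n^{1/4}\kappa_n\to\infty$. Let $\mathcal N_n$ consist of all laws (1) whose conditional error density is even and satisfies $|f(y\mid V)/f(y)-1|\le\kappa_n$. Define
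$$
\underline v=\sup_{M>0}\ \liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal N_n}E\min\{n(\hat\theta-\theta)^2,M\},
$$
and define $\overline v$ with $\limsup$ in place of $\liminf$. Estimators may use $f$ and the law of $V$.

**Theorem 1 (Local minimax risk).** Under Assumptions 1–3, the following statements hold.

1. **Fisher bound.** If $K/\sqrt n\to0$, then $\underline v=\overline v=1/I$.
2. **Partial gain.** If $K\asymp\sqrt n$ and $f$ is not normal, then $1/I<\underline v\le\overline v<\sigma^2$.
3. **No gain.** If $K/\sqrt n\to\infty$, then $\underline v=\overline v=\sigma^2$. When $\sigma<\infty$, the least-squares estimator attains this value.

Part 3 is a Gauss–Markov theorem over all estimators. It holds although the errors are exactly symmetric and their density is known up to a factor $1+o(1)$. For confidence intervals, the cost appears even when the errors actually are independent.

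**Corollary 1 (Confidence intervals).** In the setting of part 3, let $P_0$ have $b=0$ and $\epsilon\sim f$ independent of $V$. Suppose the intervals $\mathcal C_n$ have length at most $2h/\sqrt n$ with $P_0$-probability tending to one. Then
$$
\limsup_{n\to\infty}\ \inf_{\mathcal N_n}P(\theta\in\mathcal C_n)\le2\Phi(h/\sigma)-1,
$$
where $\Phi$ is the standard normal distribution function.

For example, Qiu et al. simulate errors from $0.9N(0,1)+0.1N(0,25)$. Here $\sigma^2=3.4$, while the Huber variance at $\delta=1.345$ is about $1.37$. In the regime of part 3, no interval as short as the nominal 95% Huber interval has uniform asymptotic coverage above 79%. For their $t_{1.5}$ errors, the bound is zero for every $h$.

We next find the rate that replaces $n^{-1/2}$ when the variance may be infinite. Fix $0<q<2$. Let $\mathcal P_n$ consist of all laws (1) with conditionally symmetric errors and $E(|\epsilon|^q\mid V)\le3$. The number 3 only fixes the scale. Take $\delta_0=2\cdot6^{1/q}$ and
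$$
\delta_n=\min\{K/\sqrt n,\ K^{1/(2+q)}\},\qquad R_n=n^{-1/2}\max(1,\delta_n)^{1-q/2}.
$$
Explicitly,
$$
R_n=\begin{cases}
n^{-1/2}, & K\le n^{1/2},\\[2pt]
n^{-1/2}(K/\sqrt n)^{1-q/2}, & n^{1/2}\le K\le n^{(2+q)/(2+2q)},\\[2pt]
n^{-1/2}K^{(2-q)/(4+2q)}, & K\ge n^{(2+q)/(2+2q)}.
\end{cases}
$$

**Theorem 2 (Minimax rate without a variance).** Suppose Assumption 1 holds.

1. **Upper bound.** Take $\psi=\psi_\delta$ with $\delta=\max(\delta_0,\delta_n)$, and $\lambda_0=C_0(\delta^{-q/2}+r)\xi$. Then $\hat\theta_\psi-\theta=O_P(R_n)$ uniformly over $\mathcal P_n$.
2. **Lower bound.** If Assumption 2 holds with standard normal $W$ and $\eta=\pm1$, then for some $c>0$,
$$
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal P_n}P(|\hat\theta-\theta|\ge cR_n)\ge1/3.
$$

Thus, even in a balanced randomized trial, root-$n$ estimation over $\mathcal P_n$ is possible exactly when $K=O(\sqrt n)$. Symmetry still helps beyond this point. We always have $R_n=o(n^{-q/(2+q)})$, which for $1<q<2$ is faster than the rate $n^{-(q-1)/q}$ for skewed errors. The theorem also covers $q\le4/3$, which the moment condition of Qiu et al. excludes.

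## 4 Discussion

Below square-root sparsity, the independence assumption behind orthogonal Huber scores can be removed by reorthogonalizing. Above it, symmetry alone gives no gain over least squares when the variance is finite.

The lower bounds require $p$ to be much larger than $k^2$. They do not contradict the theory of Qiu et al., which assumes independence, and they do not apply to their data example. We have not treated forest localization in a continuous modifier.

The lower bounds remain valid when $\ell$ is unknown, but the upper bounds use $\ell$, and the tuning in Theorem 2 uses $k$ and $q$. Adaptation to these quantities, and the exact risk when $K\asymp\sqrt n$, are left open.

# Supplementary Materials

Section S.1 treats the nuisance estimators, and Section S.2 proves the main results. We take $n$ large and even. Constants $C$ do not depend on $n$, on $\delta$, or on the law within the class considered. "With high probability" means with probability tending to one uniformly over that class. Expectations involving estimated quantities integrate over a new observation.

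We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $E|X|^i\le i!\,vB^{i-2}/2$ for all integers $i\ge2$, then the mean of $N$ independent copies is within $\sqrt{2vx/N}+Bx/N$ of $EX$ with probability at least $1-2e^{-x}$.

## S.1 Results for the Nuisance Estimators

**Lemma S.1.** Let $\Delta=b-\tilde b$. With high probability, $\|\Delta\|_2\le Cr$ and $\|\Delta\|_1\le C\sqrt k\,r$.

*Proof.* This is the usual Lasso argument. Put
$$
\mathcal L_n(v)=\mathbb P_*\{\Psi(\epsilon+v^\top V)-\Psi(\epsilon)\},\qquad \mathcal L=E\mathcal L_n.
$$
The function $\Psi$ is convex and $2\delta_0$-Lipschitz, with $\Psi''=1$ on $[-\delta_0,\delta_0]$. Symmetry gives $E\{\Psi'(\epsilon)\mid V\}=0$. Hence, for $\|v\|_2$ below a small constant,
$$
\mathcal L(v)\ge\tfrac14E\big[(v^\top V)^2\mathbf 1\{|v^\top V|\le\delta_0/2\}\big]\ge\frac{\|v\|_2^2}{4L}-C\|v\|_2^4\ge\frac{\|v\|_2^2}{8L}.
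$$

Fix $R>0$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), the $L^i$ norm of $\sup_{\|v\|_1\le R}|\mathcal L_n-\mathcal L|$ is at most $8\delta_0R$ times that of $\|\mathbb P_*(\varsigma V)\|_\infty$, where $\varsigma$ is an independent random sign. For $i=\lceil\log p\rceil$, the latter norm is at most $C\xi$. By Markov's inequality, the supremum is at most $CR\xi$ with probability at least $1-1/p$. A sub-Gaussian union bound also gives $\|\nabla\mathcal L_n(0)\|_\infty\le C_0\xi/2$ with high probability.

The convex function $F(v)=\mathcal L_n(v)+C_0\xi(\|b-v\|_1-\|b\|_1)$ satisfies $F(\Delta)\le F(0)=0$. Let $\mathcal K$ be the support of $b$. The gradient bound gives
$$
F(v)\ge\tfrac12C_0\xi\,(\|v_{\mathcal K^c}\|_1-3\|v_{\mathcal K}\|_1).
$$
Thus $F(v)\le0$ implies $\|v\|_1\le6\sqrt k\|v\|_2$.

If $\|\Delta\|_2>C_1r$, convexity gives a $v$ with $\|v\|_2=C_1r$ and $F(v)\le0$. Taking $R=6C_1\sqrt k\,r$ yields $F(v)\ge C_1^2r^2/(8L)-CC_1r^2$. This is a contradiction for a large constant $C_1$. ∎

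From now on we condition on a pilot $\tilde b$ satisfying Lemma S.1. Put
$$
H=E(wVV^\top),\qquad u_0=E\{(1-w)\eta V\}=e_1-H\omega.
$$

**Lemma S.2.** Suppose the eigenvalues of $H$ lie in $[1/(4L),2L]$, and $\|\mathbb P_0\{(1-w)\eta V\}-u_0\|_\infty\le\lambda_0$ with high probability. Then, with high probability,
$$
\|\hat\gamma-\omega\|_2+\|e_1-H\hat\gamma\|_2\le C\|u_0\|_2,\qquad
\|e_1-H\hat\gamma\|_\infty\le2\lambda_0+C\|u_0\|_2\,\xi.
$$

*Proof.* Define $u_j=\hat u_{j-1}-\alpha H\hat u_{j-1}$ for $1\le j\le J$. Given the earlier blocks, each coordinate of $wVV^\top\hat u_{j-1}$ is subexponential with norm at most $C\|\hat u_{j-1}\|_2$.

Apply Bernstein's inequality with $x=(j+2)\log(p+1)$, noting that $x/n_j\le C(j+1)^3\xi^2$. For $1\le j<J$, the vector thresholded at step $j$ is within $\lambda_j$ of $u_j$ in sup norm, except with probability $2(p+1)^{-j-1}$. These probabilities sum to $o(1)$.

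On the remaining event, every coordinate of $\hat u_j$ lies between zero and the corresponding coordinate of $u_j$. Also $\|u_j-\hat u_j\|_\infty\le2\lambda_j$. By induction,
$$
\|\hat u_j\|_2\le\|u_j\|_2\le\{1-1/(8L^2)\}^j\|u_0\|_2 .
$$
Summing proves the first claim, since $e_1-H\hat\gamma=u_0-H(\hat\gamma-\omega)$.

Because $\alpha H\hat u_j=\hat u_j-u_{j+1}$, we also have
$$
e_1-H\hat\gamma=\sum_{j<J}(u_j-\hat u_j)+u_J.
$$
Geometric decay gives $\sum_{j\ge1}\lambda_j\le C\|u_0\|_2\xi$ and $\|u_J\|_2\le\|u_0\|_2/n$. This proves the second claim. ∎

## S.2 Proofs for the Treatment Effect

### S.2.1 Properties of the score and the lower-bound construction

Let $\mathrm{Rem}=\psi(\tilde\epsilon)-\psi(\epsilon)-w\Delta^\top V$. Since $E\{\psi(\epsilon)\mid V\}=0$,
$$
\hat\theta_1-\theta=(\mathbb P_{\mathcal D_2}-E)\{\hat\gamma^\top V\psi(\tilde\epsilon)\}+\underbrace{(H\hat\gamma-e_1)^\top\Delta+E(\hat\gamma^\top V\,\mathrm{Rem})}_{\mathrm{Bias}}. \tag{S.1}
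$$

**Lemma S.3.** Fix $\psi$ as in Section 2.3 with $\int\psi'f=1$ and $\int\psi^2f<\infty$. Along any sequence of laws in $\mathcal N_n$,
$$
\sqrt n(\hat\theta_\psi-\theta)=n^{-1/2}\sum_{i=1}^n\eta_i\psi(\epsilon_i)+D_n+o_P(1).
$$
Here $|D_n|\le CK/\sqrt n$ with high probability, and $D_n=0$ if $\psi(y)=y$. For two such scores, the sums converge jointly to centered normals with covariance $\int\psi_1\psi_2f$.

*Proof.* We have $|E(1-w\mid V)|\le C(\kappa_n+|\Delta^\top V|)$. Hence $\|H-\Sigma\|_{\rm op}+\|u_0\|_2=o(1)$. Bernstein's inequality verifies the other hypothesis of Lemma S.2. Therefore $\|\hat\gamma-\omega\|_2=o(1)$ and $\|e_1-H\hat\gamma\|_\infty\le C\xi$.

Since $|\mathrm{Rem}|\le C(\Delta^\top V)^2$, Lemma S.1 gives $|\mathrm{Bias}|\le Cr^2$. For $\psi(y)=y$, both parts of the bias vanish. Moreover,
$$
E\{\hat\gamma^\top V\psi(\tilde\epsilon)-\eta\psi(\epsilon)\}^2\le C(\|\hat\gamma-\omega\|_2^2+r^2)=o(1).
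$$
Chebyshev's inequality, applied to each half given the other, yields the expansion.

The law of $(V,\epsilon)$ has density within $1\pm\kappa_n$ of the law under which $\epsilon\sim f$ is independent of $V$. This gives the covariances and the Lindeberg condition. ∎

**The lower-bound construction.** Let $k'=\lceil k/2\rceil$. For $\mathcal A\subset\{1,\dots,p\}$ of size $k'$, put $S=(k')^{-1/2}\sum_{j\in\mathcal A}W_j$. Let $P_{\mathcal A}$ be a law with
$$
Y=x+\epsilon,\qquad x=\theta\eta+\rho S,
$$
where the error law is a function of $(\eta,S)$, the same for every $\mathcal A$. This is model (1) with the $k$-sparse vector $\beta=\rho(k')^{-1/2}\mathbf 1_{\mathcal A}-\theta\ell$.

Let $g$ be the conditional density of $Y$ given $(\eta,S)$, and let $\bar g=E(g\mid\eta)$. We compare three laws:

- $\bar P$ is the average of $P_{\mathcal A}^n$ over $\mathcal A$.
- $Q$ has $Y\mid V\sim\bar g$.
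- $P_0$ has $Y\sim f$ independent of $V$, for a reference density $f$.

Put $\chi_0=E\|\bar g-f\|_f^2$ and $\chi_1=E\|g-f\|_f^2$. Lemma S.4 below allows us to replace $\bar P$ by $Q^n$ whenever
$$
n\chi_0=O(1),\qquad n\chi_1\le c_0K/2. \tag{S.2}
$$

### S.2.2 Proofs of the main results

**Proof of Theorem 1.**

**Step 1: Upper bounds in parts 1 and 3.** Approximate $-f'/(If)$ in $L^2(f)$ by odd, smooth, compactly supported functions $\psi$. Then $\int\psi'f=-\int\psi f'\to1$ and $\int\psi^2f\to1/I$. After rescaling $\psi$, Lemma S.3 gives $\overline v\le1/I$ when $K=o(\sqrt n)$. If $\sigma<\infty$, the choice $\psi(y)=y$ gives $\overline v\le\sigma^2$ for every $K=o(n)$.

**Step 2: Upper bound in part 2.** If $\sigma=\infty$, any score from Step 1 gives $\overline v<\infty$.

Otherwise, choose one with $\int\psi^2f<\sigma^2$. Replace it by the element of least $L^2(f)$ norm on the line through it and the identity function. Then $\int\psi(y)\{y-\psi(y)\}f(y)\,dy=0$, and $\psi$ is not the identity.

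By Lemma S.3, the errors of $\hat\theta_\psi$ and of least squares, multiplied by $\sqrt n$, can be written as $G_1+D$ and $G_1+G_2$. The pair $(G_1,G_2)$ converges to independent centered normals with variances $v_1,v_2>0$ and $v_1+v_2=\sigma^2$. Also $|D|\le d$ with high probability, for a constant $d$.

Because $D$ may depend on $(G_1,G_2)$, we use a limited-translation rule in the manner of Efron and Morris (1971). Project the least-squares estimator onto $[\hat\theta_\psi-h/\sqrt n,\ \hat\theta_\psi+h/\sqrt n]$, where $h>d$. On $\{|D|\le d\}$, the resulting scaled error $e$ satisfies:

- $|e|\le|G_1|+2h$ always.
- $e=G_1+G_2$ if $|G_2|\le h-d$, since the projection is inactive.
- $|e|\le|G_1+G_2|$ if $|G_1|\le h-d$, since the interval contains $\theta$.
- $0\le e\le G_1+G_2-1$ if $G_1\ge0$ and $G_2\ge h+d+1$.

Consequently,
$$
\begin{aligned}
e^2\le{}&(G_1+G_2)^2-\mathbf 1\{G_1\ge0,\ G_2\ge h+d+1\}\\
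&+(|G_1|+2h)^2\,\mathbf 1\{\min(|G_1|,|G_2|)>h-d\}.
\end{aligned}
$$
The right side is almost everywhere continuous, so $\overline v$ is at most its mean under the normal limit. As $h\to\infty$, the subtracted term has mean $\exp\{-(1+o(1))h^2/(2v_2)\}$. The last term has the smaller mean $\exp\{-(1+o(1))h^2(v_1^{-1}+v_2^{-1})/2\}$. A large fixed $h$ gives $\overline v<\sigma^2$.

**Step 3: A least favorable family.** Let $0\le\Omega\le1$ be a nonzero smooth even function with compact support. Define
$$
\sigma_\Omega^2=\int y^2\Omega f,\qquad m(y)=\sigma_\Omega^{-2}\int_y^\infty s\,\Omega(s)f(s)\,ds,\qquad \zeta=m-f.
$$
The function $m$ is even and compactly supported, with $\int m=-\int ym'=1$ and $\|m'\|_f^2\le\sigma_\Omega^{-2}$. Since $|m^{(j)}|\le Cf$ for $j\le3$, we have $|\zeta|\le Cf$, and $\zeta$ satisfies the norm bounds in Assumption 3.

Put $\mu=E|S|$. By Hölder's inequality, $\mu\ge(ES^4)^{-1/2}\ge1/C$. For fixed $t,z\in\mathbb R$ and $c>0$, take
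$$
\theta=\frac t{\sqrt n},\qquad \rho=cn^{-1/4},\qquad a=\frac{z\,n^{-1/4}}{c\mu},\qquad \epsilon\mid V\sim f+a\eta\operatorname{sign}(S)\zeta .
$$
Every $P_{\mathcal A}$ lies in $\mathcal N_n$ for large $n$.

For $F\in\{f,\zeta\}$ and $1\le j\le3$, Taylor's formula and Minkowski's inequality give
$$
\Big\|F(\cdot-x)-\sum_{i<j}\frac{(-x)^i}{i!}F^{(i)}\Big\|_f\le C|x|^je^{Cx^2}.
$$
The variables $S$ are uniformly sub-Gaussian, $E\operatorname{sign}(S)=0$, and $E\{x\operatorname{sign}(S)\mid\eta\}=\rho\mu$. It follows that, for large $n$,
$$
n\chi_1\le C\{(c^2+z^2/c^2)\sqrt n+t^2\}, \tag{S.3}
$$
$$
\sqrt n(\bar g-f)=-\eta(tf'+z\zeta')+\tfrac12c^2f''+O(n^{-1/4}). \tag{S.4}
$$
The constant in (S.3) does not depend on $(t,z,c)$. The remainder in (S.4) is in $\|\cdot\|_f$, uniformly in $\eta$. In particular, $n\chi_0=O(1)$. Call $(t,z)$ *admissible* if (S.2) holds for all large $n$.

**Step 4: The limit experiment.** If $\sqrt n(dQ/dP_0-1)\to\dot l$ in $L^2(P_0)$, then
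$$
\log\frac{dQ^n}{dP_0^n}=n^{-1/2}\sum_i\dot l_i-\tfrac12E_0\dot l^{\,2}+o_{P_0}(1)
$$
(van der Vaart and Wellner, 1996, Lemma 3.10.11). Apply this with (S.4), and use Lemma S.4. The $f''$ term is common to all $(t,z)$ and orthogonal to the other terms.

Hence, for finitely many admissible pairs, the ratios $\Lambda_{t,z}=d\bar P_{t,z}/dP_0^n$ converge jointly in law. Up to an independent common factor of mean one, the limits are the likelihood ratios of a Gaussian shift experiment with information form $\|tf'+z\zeta'\|_f^2$.

Let $F\ge0$ be a bounded Lipschitz loss, and let $\Pi$ be a finitely supported prior on admissible pairs. For any estimator, the $\Pi$-average of its risks under $\bar P_{t,z}$ is at least
$$
E_0\inf_{y\in\mathbb R}\sum_{t,z}\Pi(t,z)F(y-t)\Lambda_{t,z}.
$$
The integrand is nonnegative, continuous and homogeneous in the likelihood ratios. By the portmanteau theorem, the limit inferior is at least the Bayes risk in the Gaussian experiment.

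That experiment is continuous in total variation, so its Bayes risk is continuous under weak convergence of priors. The asymptotic minimax risk is therefore at least the Gaussian Bayes risk for any prior on admissible pairs.

**Step 5: Lower bounds.** For part 1, take $\rho=a=0$. Then $\bar P=Q^n$, so (S.2) is not needed, and the information is $I$. Normal priors on $t$ with growing variance give $\underline v\ge1/I$.

For part 3, (S.3) shows that all pairs are admissible. On the line $z=t$, the information is $\|m'\|_f^2\le\sigma_\Omega^{-2}$. Suppose $F$ is also even and nondecreasing on $[0,\infty)$. Normal priors with growing variance give the lower bound
$$
EF(\sigma_\Omega G),\qquad G\sim N(0,1). \tag{S.5}
$$
Take $F(y)=\min(y^2,M)$, then let $M\to\infty$ and $\Omega\uparrow1$. This gives $\underline v\ge\sigma^2$.

For part 2, choose $\Omega$ with $\sigma_\Omega^2>1/I$. By (S.3), all pairs $(t,\pm c^2)$ are admissible when $c$ is small. Write $\zeta'=\lambda f'+\zeta_\perp$, orthogonally in $\|\cdot\|_f$. Cauchy–Schwarz gives $\lambda\le\|m'\|_f/\sqrt I-1<0$. The limit experiment consists of independent observations
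$$
X_1\sim N(t+\lambda z,\ 1/I),\qquad X_2\sim N(z\|\zeta_\perp\|_f,\ 1).
$$
Give $t+\lambda z$ a $N(0,v)$ prior, and let $z$ be independent of it and uniform on $\{\pm c^2\}$. As $M\to\infty$, the Bayes risk increases to the mean posterior variance of $t$, which is
$$
(I+1/v)^{-1}+\lambda^2E\operatorname{Var}(z\mid X_2).
$$
The last term is positive and does not depend on $v$. Letting $v\to\infty$ gives $\underline v>1/I$. ∎

**Proof of Corollary 1.** The ratios $\Lambda_{t,t}$ are bounded in $L^2(P_0^n)$. The length bound therefore holds with probability tending to one under each $\bar P_{t,t}$. On that event, the interval misses $\theta$ whenever its midpoint errs by more than $h/\sqrt n$.

Apply the finite-prior bound of Step 4 to the midpoint, with losses $F$ increasing to $\mathbf 1\{|y|>h\}$. By (S.5), the largest noncoverage probability has limit inferior at least $P(\sigma_\Omega|G|>h)$. Let $\Omega\uparrow1$. ∎

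**Proof of Theorem 2.** Write $\pi=\delta^{-q}$. For every $\delta>0$,
$$
\frac{\min(r\pi,r^2\sqrt\pi)}{\delta^{1-q/2}n^{-1/2}}
=\min\left\{\Big(\frac{K^{1/(2+q)}}\delta\Big)^{1+q/2},\ \frac{K/\sqrt n}\delta\right\}. \tag{S.6}
$$
This ratio decreases in $\delta$ and equals one at $\delta=\delta_n$.

**Step 1: Upper bound.** Let $\mathcal E=\{|\epsilon|+|\Delta^\top V|>\delta\}$. By Markov's inequality,
$$
P(\mathcal E\mid V)\le12\pi\{1+(\Delta^\top V)^2\}.
$$
We have $0\le1-w\le\mathbf 1_{\mathcal E}$ and $|\mathrm{Rem}|\le(\Delta^\top V)^2\mathbf 1_{\mathcal E}$. Conditioning on $V$ and using its sub-Gaussian moments gives, for all $i\ge2$,
$$
\|u_0\|_2\le C\pi,\qquad E|(1-w)\eta V_j|^i\le\pi\,i!\,C^i,\qquad E|\hat\gamma^\top V\,\mathrm{Rem}|\le C\pi r^2\|\hat\gamma\|_2 .
$$
Bernstein's inequality bounds the initial sup-norm deviation in Lemma S.2 by $C(\sqrt\pi\,\xi+\xi^2)\le\lambda_0$.

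Also $H\preceq\Sigma$ and $E(w\mid V)\ge\frac12\mathbf 1\{|\Delta^\top V|\le\delta_0/2\}$. Hence $\lambda_{\min}(H)\ge1/(2L)-Cr^2$, and Lemma S.2 applies. Pair its $\ell_2$ bound with $\|\Delta\|_2$, and its sup-norm bound with $\|\Delta\|_1$. This gives
$$
|\mathrm{Bias}|\le C\min\{r\pi,\ r^2(\sqrt\pi+r)\}+C\pi r^2\le C\min(r\pi,r^2\sqrt\pi).
$$
The last step follows by treating $\sqrt\pi\ge r$ and $\sqrt\pi<r$ separately.

Finally, $\psi_\delta(\tilde\epsilon)^2\le2(2\delta)^{2-q}|\epsilon|^q+2(\Delta^\top V)^2$. The centered term in (S.1) therefore has conditional variance at most $C\delta^{2-q}/n$. Together with (S.6), this proves part 1.

**Step 2: Construction of the alternatives.** If $\delta_n\le\delta_0$, then $R_n\asymp n^{-1/2}$. Compare $\theta=0$ with $\theta=1/(2\sqrt n)$ in $Y=\theta\eta+\epsilon$, with standard normal errors. The two sample laws are within $1/4$ in total variation, which proves the claim in this case.

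Passing to subsequences, assume $\delta=\delta_n>\delta_0$, so that $\pi\le1/6$. For a small constant $c\in(0,1)$, set
$$
\rho=cr,\qquad a=c\min(\pi,r\sqrt\pi),\qquad \theta=\frac{a\rho}{1+a}.
$$
By (S.6), $a\rho=c^2R_n=c^2\delta\sqrt{\pi/n}$.

Let $\varphi_s$ be the $N(0,s^2)$ density, and put $U=S+\eta$. Take
$$
\epsilon\mid V\sim\tau_0\varphi_{s_0}+\pi\varphi_{s_1}+\tau_1\varphi_{s_U},
$$
where
$$
\tau_0=(1-\pi)e^{-aU^2/2},\qquad \tau_1=1-\pi-\tau_0\le aU^2/2,
$$
$$
s_0^2=1-\frac{\rho^2}{1+a},\qquad s_1^2=\delta^2-\rho^2,\qquad s_U=\delta(1+U^2)^{-1/q}.
$$
This law is symmetric, with $q$th absolute moment at most $1+1+\frac12$. Thus $P_{\mathcal A}\in\mathcal P_n$.

**Step 3: Exact cancellation in the central component.** The law of $U^2$ given $\eta$ does not depend on $\eta$. Hence $\bar\tau=E(\tau_0\mid\eta)$ is a constant, and $\bar\tau\ge(1-\pi)(1-a)\ge1/2$.

Completing the square shows that weighting by $\tau_0/\bar\tau$ turns the law of $S$ into $N\{-a\eta/(1+a),\,1/(1+a)\}$. Under this law, $x=\theta\eta+\rho S$ is $N\{0,\rho^2/(1+a)\}$. The treatment therefore disappears from the first component:
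$$
\bar g=\bar\tau\varphi_1+\pi\varphi_\delta(\cdot-\theta\eta)+E\{\tau_1\varphi_{s_U}(\cdot-x)\mid\eta\}.
$$
As reference density take
$$
f=\bar\tau\varphi_1+\pi\varphi_\delta+E(\tau_1\varphi_{s_U}).
$$
Then $P_0\in\mathcal P_n$ has treatment effect zero. Also $\|\cdot\|_f\le\sqrt2\|\cdot\|_{\varphi_1}$ and $\|\cdot\|_f\le\pi^{-1/2}\|\cdot\|_{\varphi_\delta}$.

**Step 4: Distance bounds.** We have $|x|\le\rho(1+|S|)$ and $\rho\to0$. By (S.7) below with $j=1$,
$$
\begin{aligned}
\|\bar g-f\|_f&\le\frac{C}{\delta\sqrt\pi}\Big[\pi\theta+aE\{U^2(1+U^2)^{3/(2q)}|x|e^{x^2}\mid\eta\}\Big]\\
&\le\frac{Ca\rho}{\delta\sqrt\pi}=\frac{Cc^2}{\sqrt n}.
\end{aligned}
$$
Thus $n\chi_0\le Cc^4$. Next,
$$
\begin{aligned}
g-f={}&\tau_0\{\varphi_{s_0}(\cdot-x)-\varphi_1\}+\pi\{\varphi_{s_1}(\cdot-x)-\varphi_\delta\}+(\tau_0-\bar\tau)\varphi_1\\
&+\tau_1\varphi_{s_U}(\cdot-x)-E(\tau_1\varphi_{s_U}).
\end{aligned}
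$$
The first two terms have mean squared norm at most $C\rho^2$, by (S.8). The third contributes at most $Ca^2$. The last two contribute at most $Ca^2/\pi$, by (S.7) with $j=0$. Hence $n\chi_1\le Cc^2K$.

For small $c$, (S.2) holds, and Lemma S.4 gives
$$
\limsup_n\operatorname{TV}(\bar P,P_0^n)\le\tfrac12(e^{Cc^4}-1)^{1/2}\le\tfrac14 .
$$
The two treatment effects differ by $\theta\ge c^2R_n/2$. Under $P_0$ or some $P_{\mathcal A}$, any estimator therefore errs by at least $\theta/2$ with probability at least $3/8-o(1)$. ∎

### S.2.3 Auxiliary lemmas

**Lemma S.4.** Under Assumption 2 and (S.2),
$$
E_0\left(\frac{d\bar P}{dP_0^n}-\frac{dQ^n}{dP_0^n}\right)^2\to0.
$$

*Proof.* Write $dP_{\mathcal A}/dP_0=l+h_{\mathcal A}$, where $l=dQ/dP_0$. Under $P_0$ and given $(\eta,Y)$, $h_{\mathcal A}$ is a centered symmetric function of the independent variables $(W_j)_{j\in\mathcal A}$. Consequently,
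$$
E_0l^2=1+\chi_0,\qquad E_0(lh_{\mathcal A})=0,\qquad E_0h_{\mathcal A}^2\le\chi_1.
$$

Let $v_j$ be the second moment of one order-$j$ term in its Hoeffding (1948) decomposition. With $N=|\mathcal A\cap\mathcal A'|$, orthogonality gives
$$
0\le E_0(h_{\mathcal A}h_{\mathcal A'})=\sum_{j\ge1}\binom Njv_j\le\frac N{k'}\sum_{j\ge1}\binom{k'}jv_j\le\frac N{k'}\chi_1.
$$
For independent uniform $\mathcal A,\mathcal A'$, the quantity in the lemma therefore equals
$$
E\{1+\chi_0+E_0(h_{\mathcal A}h_{\mathcal A'})\}^n-(1+\chi_0)^n\le e^{n\chi_0}\big(Ee^{n\chi_1N/k'}-1\big).
$$

The moment generating function of the hypergeometric variable $N$ is at most that of $\mathrm{Binomial}(k',k'/p)$ (Hoeffding, 1963, Theorem 4). Since $n\chi_1/k'\le c_0\log p$,
$$
Ee^{n\chi_1N/k'}\le\exp\{(k')^2p^{c_0-1}\}\le\exp(p^{-c_0})\to1. \qquad∎
$$

**Lemma S.5.** For $\delta\ge1$, $0<s\le\delta$ and $j\in\{0,1\}$,
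$$
\|\varphi_s^{(j)}(\cdot-x)\|_{\varphi_\delta}\le C(\delta/s)^{1/2}s^{-j}e^{x^2}. \tag{S.7}
$$
For $s\ge1$ and $0\le v\le1/2$,
$$
\|\varphi_{s\sqrt{1-v}}(\cdot-x)-\varphi_s\|_{\varphi_s}^2\le C(x^2+v^2)e^{x^2}. \tag{S.8}
$$

*Proof.* After the substitution $y=x+sz$, the square of the left side of (S.7) is a constant multiple of
$$
\delta s^{-1-2j}\int z^{2j}\exp\{-z^2+(x+sz)^2/(2\delta^2)\}\,dz.
$$
The inequality $(x+sz)^2\le3x^2+\frac32s^2z^2$ proves (S.7). A Gaussian integration shows that the left side of (S.8) equals
$$
(1-v^2)^{-1/2}\exp\left\{\frac{x^2}{s^2(1+v)}\right\}-1,
$$
which gives the stated bound. ∎
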